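\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\M}{\mathsf{M}}

\title{A Nearly Optimal Error Bound for the Eigenvalue Distribution
of Randomly Perturbed Asymmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error in Khoruzhenko's formula for the density of complex eigenvalues of
$H_0+A$ is estimated at finite $N$. Here $H_0$ is a deterministic $N\times N$
matrix. The entries of $A$ are independent copies of a real or complex variable
$a$ with zero mean and variance $N^{-1}$, whose law may depend on $N$. For
suitably normalized smooth test functions the mean absolute error is at most
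$C\Lambda\log^3(K/\Lambda)$, where $\Lambda=N\av{\min(|a|^2,|a|^4)}$ and $C$ is
an absolute constant. The number $K$ records the Hilbert--Schmidt norm of $H_0$
and the position and size of the support of the test function. For $H_0=0$ and
every law of $a$, one fixed test function gives an error of at least
$\Lambda/20-CN^{-1}\log 2N$. In particular, for bounded $K$ and a sparse $A$ with
mean degree $d$ and weights of bounded fourth moment, the error is
$O(d^{-1}\log^3d)$ in the whole range $2\le d\le N$.
\end{abstract}

The effect of adding a Wigner matrix to a Hermitean one has long been
understood: Pastur \cite{Pastur} found the limiting density of eigenvalues under
Lindeberg's condition. Without Hermitean symmetry the eigenvalues are unstable,
and it is much harder to justify a limiting formula or to say how accurate it
is. The accuracy matters for models such as diluted neural networks and directed
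graphs, where a row contains a moderate number of random entries however large
the matrix may be.

The subject of this letter is the matrix $H=H_0+A$, where $H_0$ is a
deterministic complex $N\times N$ matrix and the entries of $A$ are independent
copies of a real or complex random variable $a$ with
\begin{equation}\label{model}
\av{a}=0,\qquad \av{|a|^2}=N^{-1}.
\end{equation}
Angle brackets stand for expectation. The case of variance $N^{-1}v^2$ follows
by scaling. The law of $a$ may be discrete and may depend on $N$ in any way. It
will enter only through
\begin{equation}\label{Lambda}
\Lambda=N\av{\min(|a|^2,|a|^4)}.
\end{equation}
The values with $|a|^2>1/(2N)$ carry at least half of the variance, so
$1/(4N)\le\Lambda\le1$. Lindeberg's condition is equivalent to $\Lambda\to0$.

The eigenvalues $\lambda_1,\dots,\lambda_N$ of $H$ are the sources of the potential
\[
u(z)=N^{-1}\log|\det(H-z)|^2 .
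\]
With $\mathcal H_0=(H_0-z)^*(H_0-z)$, we shall compare it with
\begin{equation}\label{U}
U(z)=\max_{s\ge0}\bigl[N^{-1}\log\det(\mathcal H_0+s)-s\bigr].
\end{equation}
This function is subharmonic and grows like $\log|z|^2$, so
$\rho=\Delta U/4\pi$ is a probability measure. To compute it, let $s(z)$ be the
solution of $N^{-1}\tr(\mathcal H_0+s)^{-1}=1$ with $\mathcal H_0+s>0$. It is smooth
in $z$, and the maximum in (\ref{U}) is attained at $\gamma^2=\max(s(z),0)$. Put
$\mathcal G_0=(\mathcal H_0+\gamma^2)^{-1}$. Then
$\partial U/\partial z^*=N^{-1}\tr(z-H_0)\mathcal G_0$ is locally Lipschitz, and so
$\rho$ has a density. The density vanishes outside $D=\{\gamma>0\}$, and in $D$
\begin{equation}\label{rho}
\pi\rho=1-\frac1N\tr(z-H_0)\mathcal G_0(z-H_0)^*\mathcal G_0
+\frac{|N^{-1}\tr(z-H_0)\mathcal G_0^2|^2}{N^{-1}\tr\mathcal G_0^2}\le1 .
\end{equation}
Khoruzhenko \cite{Kh} derived (\ref{rho}) as the density of eigenvalues of $H$
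in the large-$N$ limit.

Convergence to a limit was later proved by \'Sniady \cite{Sniady} for complex
Gaussian entries. Tao and Vu \cite{TV} proved it for any fixed law of
$\sqrt N a$, with $N^{-1}\tr H_0^*H_0$ bounded. The limit was identified
rigorously in \cite{BCC} for normal $H_0$ and in \cite{Zhong,BYZ} in general.
Wood \cite{Wood} allowed $A$ to be sparse, with a mean degree $d$ equal to a
power of $N$. For $H_0=0$ it is enough that $d\to\infty$ \cite{RT,SSS}, and Bai
and Hu \cite{BH} identify Lindeberg's condition as necessary and sufficient.
Variance profiles with a diagonal $H_0$ are treated in \cite{HS}.

Error bounds have been obtained under stronger assumptions. Sarapin
\cite{Sarapin} gave one for complex Gaussian $A$, under conditions on $H_0$. For
$H_0=0$, the local circular law \cite{BYY,Yin} gives the error $N^{-1+\epsilon}$
for light tails, and \cite{GNT} needs only $4+\epsilon$ moments away from the
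edge. Local results for non-zero $H_0$ \cite{EJ,CCEJ} assume that $A$ is dense
with all moments finite. The local results of \cite{Osman} for sparse $A$
require $d$ to be a power of $N$. We prove one bound which applies to every law
satisfying (\ref{model}), and we show that its order is right up to logarithms.

Below, $\|\cdot\|$ is the Euclidean or Hilbert--Schmidt norm, $[g]_B$ is the
mean value of $g$ over a disk $B$, and $C,c$ are positive absolute constants.

\begin{theorem}\label{upper}
Assume (\ref{model}). Let $B$ be any disk, with centre $z_0$ and radius $\ell$,
and put
\[
K=3+\ell^2+\ell^{-2}+N^{-1}\|H_0-z_0\|^2 .
\]
Then, for every $N$,
\begin{equation}\label{main}
\bigl\langle[\,|u-U|\,]_B\bigr\rangle\le C\Lambda\log^3(K/\Lambda).
\end{equation}
Consequently, for every $f\in C^2$ supported in $B$,
\begin{equation}\label{stat}
\Bigl\langle\Bigl|\frac1N\sum_j f(\lambda_j)-\int f\rho\,d^2z\Bigr|\Bigr\rangle
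\le C\,\ell^2\sup|\Delta f|\;\Lambda\log^3(K/\Lambda).
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
There is a smooth function $f$, supported in $|z|\le2$, such that for $H_0=0$,
every $N$ and every law satisfying (\ref{model}),
\[
\Bigl\langle\frac1N\sum_j f(\lambda_j)\Bigr\rangle-\int f\rho\,d^2z
\ \ge\ \frac{\Lambda}{20}-\frac{C\log 2N}{N}.
\]
\end{theorem}

Theorem \ref{upper} does not require $H_0$ to be normal, and the disk may
contain edges or singular points of $\rho$. For given $\Lambda$ and $K$ the bound
does not deteriorate with $N$, so it is informative when $N\to\infty$ at a large
fixed degree. Unlike the local laws quoted above, it is a bound in the mean and
not with overwhelming probability. We do not claim that the power of the
logarithm is the best possible.

Several ideas in the proof are borrowed. The passage to singular values is
Girko's Hermitization. Evaluating a determinant row by row, and using
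Talagrand's inequality for the distance to a subspace, are familiar from
\cite{TV}. Bringing small singular values under control by revealing the
randomness gradually is the strategy of Sah, Sahasrabudhe and Sawhney
\cite{SSS}. The random ``pins'' in Lemma \ref{middle} come from the pinning lemma
of \cite{Montanari}, used for ranks of sparse matrices in \cite{CEGHR}. The main
new step is Lemma \ref{det}, a relative of the two-constants theorem of
potential theory. It takes the place of a bound on the least singular value.

\medskip

We turn to the derivation. Write $Y=H-z$, and let $y_i=h_i+\alpha_i$ be the
columns of $Y^*=(H_0-z)^*+A^*$. We refer to $y_i$ as row $i$. For
$0\le t\le\infty$ introduce the regularized potential
\[
\phi_t(z)=\log\det(Y^*Y+e^{-t}).
\]
It decreases with $t$, and $\phi_\infty=Nu$. We first compare $\phi_t$ with $NU$
for moderate $t$.

\begin{lemma}\label{annealed}
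For every $z$,
\begin{equation}\label{second}
e^{NU}\le\av{|\det Y|^2}\le6N^{3/2}e^{NU},
\end{equation}
and for $1\le t<\infty$,
\begin{equation}\label{quenched}
\av{\phi_t}\ge NU-CtN\Lambda\log(e/\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
For a set $R$ of rows, let $Z_R$ be the average of $e^{\phi_t}$ over the rows in
$R$, the others being fixed. We have
$e^{\phi_t}=\sum_Ie^{-t|I|}\|\bigwedge_{l\notin I}y_l\|^2$. Expand the exterior
products in $h_l$ and $\alpha_l$, $l\in R$. Cross terms average to zero, and
$\av{\|\omega\wedge\alpha_l\|^2}=(1-p/N)\|\omega\|^2$ for a fixed $p$-vector
$\omega$. Hence
\begin{equation}\label{Z}
Z_R=\sum_I\ \sum_{J\subset R\setminus I}e^{-t|I|}\,
\frac{(|I|+|J|)!}{|I|!\,N^{|J|}}\,
\Bigl\|\bigwedge_{l\notin I\cup J}\tilde y_l\Bigr\|^2,
\end{equation}
where $\tilde y_l=h_l$ for $l\in R$ and $\tilde y_l=y_l$ otherwise. If
$\det(\mathcal H_0+s)=\sum_kc_ks^k$, a special case is the standard identity
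\begin{equation}\label{poly}
\av{|\det Y|^2}=\sum_{k=0}^Nk!\,N^{-k}c_k
=\int_0^\infty Ne^{-Ns}\det(\mathcal H_0+s)\,ds .
\end{equation}
The part $s\ge\gamma^2$ of the integral is at least $e^{NU}$. By Stirling's
bound, $k!N^{-k}c_k\le e\sqrt N e^{-Ns}c_ks^k\le e\sqrt Ne^{NU}$ with $s=k/N$.
This proves (\ref{second}).

For (\ref{quenched}) we reveal the rows one at a time, $R$ being the set of
those not yet revealed. Let $i\in R$. For $I,J$ not containing $i$, let
$w_i(I,J)$ be the summand in (\ref{Z}) with the factor $\tilde y_i$ left out of
the exterior product, and put $\Omega_i=\sum_{I,J}w_i(I,J)>0$. In
$Z_{R\setminus i}$, the term $(I,J)$ is $w_i(I,J)$ times the squared length of an
orthogonal projection of $y_i$. The term $(I\cup i,J)$ does not involve $y_i$
and is at least $e^{-t}w_i(I,J)$. Therefore
\[
Z_{R\setminus i}=\Omega_iQ_i,\qquad Q_i=\kappa_i+y_i^*P_iy_i,\qquad
\kappa_i\ge e^{-t},\quad 0\le P_i\le1,
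\]
where $\Omega_i,\kappa_i,P_i$ depend on revealed rows only. Also
$Z_R=\Omega_i\bar Q_i$, the bar denoting the average over $\alpha_i$. The term
$(I,J\cup i)$ of $Z_R$ is at least $N^{-1}|J\cup i|\,w_i(I,J)$, whence
$\sum_{i\in R}\Omega_i\le NZ_R$. So some $i\in R$ has $\bar Q_i\ge|R|/N$. We
reveal the first such row next, and drop the index $i$.

We claim that
\begin{equation}\label{onerow}
\av{\log(\bar Q/Q)}\le Ct\min(1,\Lambda N/|R|).
\end{equation}
Write $Q-\bar Q=T_1+T_2$, where $T_2$ is the centred sum of the terms
$P_{jj}|\alpha(j)|^2\,1\{|\alpha(j)|>1\}$ over the coordinates $\alpha(j)$ of
$\alpha$. Since $\bar Q=\kappa+h^*Ph+N^{-1}\tr P$, we have
$\av{|T_2|}\le2\Lambda\bar Q$. The linear, off-diagonal and diagonal parts of
$T_1$ give
\[
\av{T_1^2}\le C\bigl(N^{-1}\|Ph\|^2+N^{-2}\tr P^2+\Lambda N^{-1}\tr P\bigr)
\le C\Lambda\bar Q .
\]
The function $\chi(x)=\min(|x|,x^2)$ satisfies $\chi(x+y)\le4\chi(x)+4\chi(y)$.
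Thus
\[
\av{\chi(Q/\bar Q-1)}\le C\Lambda(1+1/\bar Q)\le C\Lambda N/|R|,
\]
and in the same way $\av{\chi(\|\alpha\|^2-1)}\le C\Lambda$. From
$\bar Q\le2Q+2\|\alpha\|^2+1$ and $Q\ge e^{-t}$ we get
\begin{equation}\label{worst}
\log(\bar Q/Q)\le t+4+\chi(\|\alpha\|^2-1).
\end{equation}
This gives the bound $Ct$ in (\ref{onerow}). For the other bound put
$x=Q/\bar Q$, so that $\av{\log(\bar Q/Q)}=\av{x-1-\log x}$. If $x\ge1/2$, then
$x-1-\log x\le2\chi(x-1)$. The event $x<1/2$ has probability at most
$4\av{\chi(x-1)}$, and on it we use (\ref{worst}). This proves (\ref{onerow}).

The process starts from $\av{e^{\phi_t}}\ge e^{NU}$ and ends at
$Z_\emptyset=e^{\phi_t}$. Summing (\ref{onerow}) over $|R|=N,\dots,1$ gives
(\ref{quenched}).
\end{proof}

By (\ref{second}) and Jensen's inequality,
$\av{(u-U)_+}\le N^{-1}\log(1+6N^{3/2})\le C\Lambda\log(e/\Lambda)$. Since
$|u-U|=2(u-U)_++U-u$, the estimate (\ref{main}) reduces to
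\begin{equation}\label{goal}
\av{[\phi_\infty]_B}\ge N[U]_B-CN\Lambda\log^3(K/\Lambda).
\end{equation}
The estimate (\ref{stat}) follows from (\ref{main}), because the difference in
it equals $(4\pi)^{-1}\int(u-U)\Delta f\,d^2z$.

Put $L=\log K>1$, and let $2B$, $4B$ be the disks concentric with $B$ of radii
$2\ell$, $4\ell$. We have
$\sum_j\log|z-\lambda_j|^2\le\phi_t\le N\log(1+\|Y\|^2/N)$. Therefore
\begin{equation}\label{crude}
\av{\|Y\|^2}\le CKN\ \text{ on }4B,\qquad
\av{[\phi_t^2]_{4B}}\le CN^2L^2\quad(0\le t\le\infty).
\end{equation}
Also $U\le CL$ on $B$. So (\ref{goal}) holds if $\Lambda$ exceeds any given
absolute constant, and from now on we assume that $\Lambda$ is small.

It will be useful to hold a few entries of $A$ in reserve. Let $a'$ be an
independent copy of $a$ and $\zeta=(a-a')/2$. Let $\tau>0$ be a median of
$|\zeta|$ under the law weighted by $2N|\zeta|^2$. Then each of the events
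$|\zeta|\le\tau$ and $|\zeta|\ge\tau$ contributes at least $1/4$ to
$N\av{|\zeta|^2}$. Since $N\av{\min(|\zeta|^2,|\zeta|^4)}\le2\Lambda$, it follows
that
\begin{equation}\label{tau}
\tau^2\le8\Lambda,\qquad
N\av{|\zeta|^2\,1\{|\zeta|\le\tau\}}\ge\tfrac14,\qquad
N\Prob\{|\zeta|\ge\tau\}\ge\tfrac18 .
\end{equation}
Let $\mu$ be the law of $a$, and $\mu'$ its law conditioned on $|\zeta|\ge\tau$.
Then $\mu'\le8N\mu$, so the second moment of $\mu'$ is at most $8$. By the
symmetry between $a$ and $a'$, the law $\mu'$ gives mass at most $1/2$ to every
open disk of radius $\tau$.

Let $s_*\in[0,N/16]$ be a number to be fixed later, and put $p=1-e^{-s_*/N^2}$.
Let $A_0$ have independent entries with the law $\mu_0=(\mu-p\mu')/(1-p)$.
Replace each entry, at the times of its own Poisson process of rate $N^{-2}$, by
a fresh sample from $\mu'$. This defines matrices $A_s$, and $A_{s_*}$ has the law
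of $A$. For $0\le s\le s_*$ the entries of $A_s$ are independent. Their common
law $\mu_s$ is a convex combination of $\mu_0$ and $\mu$, so
\begin{equation}\label{compare}
\mu/2\le\mu_s\le2\mu .
\end{equation}
In particular (\ref{crude}) holds for $H_0+A_s$. We denote by $\Phi_t(s)$ the
value of $\av{[\phi_t]_B}$ for this matrix.

\medskip

We shall increase $t$ by a factor $8/7$ at a time, so we need to bound
\[
\delta_t=\phi_{7t/8}-\phi_t\ge0 .
\]
The tool for this is deterministic. Let $H$ be any matrix, $Y=H-z$, and let
$X\ge0$ be a matrix independent of $z$. Put
\[
W=Y^*Y+X+e^{-t},\qquad \phi_t^X=\log\det W,\qquad
\psi=\log\det(W+e^{-7t/8}).
\]
Fix a point $w$ and $r>0$, and write $\M_r$ for the mean over the circle
$|z-w|=r$. Call a vector $\xi$ \emph{active} at $z$ if
$\xi^*W^{-1}\xi\ge e^{3t/4}$. Call it \emph{persistent} if it is active on at
least three quarters of the circle $|z-w|=2r$.

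\begin{lemma}\label{det}
Let $\nu$ be a measure of finite mass $|\nu|$, carried by non-persistent vectors
of norm at most $1$. Suppose that $\int\xi\xi^*d\nu\ge1-\Pi$, where $\Pi$ is an
orthogonal projection of rank at most $b$. Then
\begin{multline}\label{local}
\tfrac1{25}\M_r(\phi^X_{7t/8}-\phi^X_t)\le
b\,\M_r\log(1+\|Y\|^2/b)+b\log(1+r^{-2})\\
+(\M_{2r}-\M_r)\psi+|\nu|e^{-t/200}.
\end{multline}
For $b=0$ the terms containing $b$ are omitted.
\end{lemma}

\begin{proof}
Put $x=e^{-7t/8}$. Let $\Xi$ be a matrix whose $k$ columns are linearly
independent non-persistent vectors of norm at most $1$, and set
\[
F_\Xi(z)=\log\bigl[\det W\,\det(x\,\Xi^*W^{-1}\Xi)\bigr].
\]
By Jacobi's identity the bracket equals $x^k\det(\Xi^*\Xi)\det(V^*WV)$, where $V$
is an isometry onto the orthogonal complement of the columns. By the
Cauchy--Binet formula this is a sum of squared moduli of polynomials in $z$.
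Hence $F_\Xi$ is subharmonic. The same is true of $\psi$.

We bound $F_\Xi$ in two ways. Since $xW^{-1}\le e^{t/8}$, Hadamard's inequality
gives
\begin{equation}\label{F1}
F_\Xi\le\phi^X_t+kt/8 .
\end{equation}
Next, at a given $z$, use Fischer's inequality to separate the active columns
from the others. Each inactive column contributes a factor at most $e^{-t/8}$.
The determinant formed by the active ones is at most a product of eigenvalues of
$xW^{-1}$, and so at most $\det(1+xW^{-1})$. Thus
\[
F_\Xi(z)\le\psi(z)-\tfrac t8\,\#\{\text{columns inactive at }z\}.
\]
Let $\hat\psi$ be the harmonic extension of $\psi$ from the circle $|z-w|=2r$.
Seen from a point with $|z-w|=r$, the Poisson kernel of that circle is at least
$1/3$. Each column is inactive on at least a quarter of the circle. Therefore
\begin{equation}\label{F2}
F_\Xi\le\hat\psi-kt/96\qquad\text{on }|z-w|=r .
\end{equation}
Adding (\ref{F1}) and (\ref{F2}) with weights $1/25$ and $24/25$ gives
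$F_\Xi\le\frac1{25}\phi_t^X+\frac{24}{25}\hat\psi-kt/200$. We insert this into
the Fredholm expansion
\[
\det\Bigl(W+x\int\xi\xi^*d\nu\Bigr)=\sum_{k\ge0}\frac1{k!}\int e^{F_\Xi}\,d\nu^{\otimes k},
\]
in which linearly dependent $k$-tuples contribute zero. On $|z-w|=r$ we obtain
\begin{equation}\label{restricted}
\log\det\bigl(W+x(1-\Pi)\bigr)\le
\tfrac1{25}\phi_t^X+\tfrac{24}{25}\hat\psi+|\nu|e^{-t/200}.
\end{equation}

It remains to compare the left-hand side with $\psi$. Choose an orthonormal
basis in which $\Pi$ projects onto a set $S$ of coordinates, and exclude the
finitely many $z$ with $\det Y_{SS}=0$. Since $W+x(1-\Pi)\ge x(Y^*Y+1-\Pi)$,
\[
\frac{\det(W+x)}{\det(W+x(1-\Pi))}
=\det\Bigl(1+x\bigl[(W+x(1-\Pi))^{-1}\bigr]_{SS}\Bigr)
\le\frac{\det(Y^*Y+1)}{\det(Y^*Y+1-\Pi)} .
\]
With $T=1+YY^*$, the reciprocal of the last ratio is
\[
\det\bigl[1-(Y^*Y+1)^{-1}\bigr]_{SS}=\det\bigl[Y^*T^{-1}Y\bigr]_{SS}
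\ge\frac{|\det Y_{SS}|^2}{\det T_{SS}},
\]
because $T^{-1}\ge(T_{SS})^{-1}\oplus0$. The arithmetic--geometric mean inequality
gives $\log\det T_{SS}\le b\log(1+\|Y\|^2/b)$. Up to sign, $\det Y_{SS}$ is a monic
polynomial of degree $|S|$, so $\M_r\log|\det Y_{SS}|^2\ge|S|\log r^2$. Now apply
$\M_r$ to (\ref{restricted}) and use $\M_r\hat\psi=\M_{2r}\psi\ge\M_r\psi$. This
gives (\ref{local}).
\end{proof}

For $X=0$ the lemma may also be applied to $H^*$ and $z^*$, which replaces
$Y^*Y$ by $YY^*$ and leaves $\phi_t$ and $\psi$ unchanged. We say that \emph{row
$i$} is active, or persistent, if the coordinate vector $e_i$ is so for $YY^*$.
For $X=0$ we have $e^{-t}(YY^*+e^{-t})^{-1}=1-YW^{-1}Y^*$. Hence, by the rank-one
inversion formula, row $i$ is active exactly when
\begin{equation}\label{rowactive}
1+y_i^*\Bigl(\sum_{l\ne i}y_ly_l^*+e^{-t}\Bigr)^{-1}y_i\le e^{t/4}.
\end{equation}
In either version of the lemma one may take for $\nu$ the sum of unit masses at
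the non-persistent coordinate vectors. Then $|\nu|\le N$, and $b$ is the number
of persistent ones.

We shall use the lemma in an averaged form. Let $H=H_0+A_s$ and $r\le\ell$, and
let $X$ be possibly random, with $\phi_t^X-\phi_t\le\eta$. Suppose that for each
realization and each $w\in2B$ one of the two versions applies with $|\nu|\le n$,
and that $\av{[b]_{2B}}\le\beta N$. Then
\begin{equation}\label{averaged}
\av{[\delta_t]_B}\le C\Bigl\{N\beta\log\bigl[(1+K/\beta)(1+r^{-2})\bigr]
+Nr^2/\ell^2+ne^{-t/200}+\eta\Bigr\}.
\end{equation}
Indeed, $[\delta_t]_B\le4[\M_r\delta_t]_{2B}$ and
$\delta_t\le\phi^X_{7t/8}-\phi^X_t+\eta$. The function $b\log(1+y/b)$ is increasing
and jointly concave in $(b,y)$, so Jensen's inequality and (\ref{crude}) handle
the first term of (\ref{local}). Finally, $\Delta\psi/4\pi$ is a positive measure
of mass $N$. By Jensen's formula, the non-negative function
$(\M_{2r}-\M_r)\psi$ of $w$ has integral $3\pi r^2N$ over the plane.

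\medskip

The first consequence is a bound of the correct order for a single step in $t$.

\begin{lemma}\label{single}
Let $\tau^2\le\varepsilon\le1/2$, $t\ge400\log(1/\varepsilon)$ and $0\le s\le s_*$.
Then
\[
\Phi_t(s)\ge\Phi_{7t/8}(s)-CN\varepsilon\log^2(K/\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $\alpha$ be distributed as a column of $A_s^*$. We first show that, for a
fixed vector $h$ and a fixed orthogonal projection $\Pi$ of rank $k$,
\begin{equation}\label{ball}
\Prob\Bigl\{\|\Pi(\alpha-h)\|^2\le\frac k{128N}\Bigr\}
\le C\exp\Bigl(-\frac{ck}{N\tau^2}\Bigr).
\end{equation}
Generate coordinate $j$ of $\alpha$ by drawing two independent samples and
choosing between them with a fair sign. Let $\zeta_j$ be half their difference,
and put $\mathcal V=\sum_j\Pi_{jj}|\zeta_j|^2\,1\{|\zeta_j|\le\tau\}$. By (\ref{tau})
and (\ref{compare}), $\av{\mathcal V}\ge k/(16N)$. By Chernoff's bound,
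$\mathcal V\ge k/(32N)$ except with probability $\exp(-ck/(N\tau^2))$.

Condition on all samples and on the signs for which $|\zeta_j|>\tau$. Then
$F=\|\Pi(\alpha-h)\|$ is a convex $\tau$-Lipschitz function of the remaining
signs, and $\av{F^2}\ge\mathcal V$. Talagrand's inequality \cite{Talagrand} states
that such a function differs from its median by $y$ or more with probability at
most $4\exp(-y^2/(16\tau^2))$. The median is therefore at least
$\sqrt{\mathcal V}-8\tau$, and
$\Prob\{F\le\sqrt{\mathcal V}/2\}\le C\exp(-c\mathcal V/\tau^2)$. This proves
(\ref{ball}).

Now take $X=0$ and $r=\ell\sqrt\varepsilon$, and fix $w\in2B$. Let $E_i$ be the
event that row $i$ is persistent and $\|\alpha_i\|^2\le1/\varepsilon$. Let $\pi_i$
be its conditional probability given the other rows. There are two cases.

Suppose first that for some $i$ the event $E_i$ occurs and $\pi_i\ge\varepsilon$.
Keep the realized matrix fixed. Let $\alpha'$ be a new sample of $\alpha_i$,
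conditioned to produce $E_i$ together with the same other rows, and put
$\xi=\sqrt\varepsilon(\alpha'-\alpha_i)/2$. Then $\|\xi\|\le1$. On at least half of
the circle $|z-w|=2r$, (\ref{rowactive}) holds for both the realized and the
new row. The inverse matrix in (\ref{rowactive}) is the same for both and
dominates $W^{-1}$, so $\xi^*W^{-1}\xi\le e^{t/4}$ there. Thus $\xi$ is not
persistent for the realized matrix.

Let $\Sigma$ be the average of $(\alpha'-\alpha_i)(\alpha'-\alpha_i)^*$ over
$\alpha'$. Let $\Pi$ be its spectral projection for the interval $[0,1/(256N)]$,
and let $k$ be the rank of $\Pi$. By Markov's inequality,
$\|\Pi(\alpha'-\alpha_i)\|^2\le k/(128N)$ with probability at least $1/2$. For an
unconditioned sample the probability is then at least $\varepsilon/2$. So
(\ref{ball}) gives $k\le CN\varepsilon\log(1/\varepsilon)$. Lemma \ref{det} applies
with this $\Pi$, and with $\nu$ equal to $1024N/\varepsilon$ times the law of $\xi$.

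In the remaining case, each persistent row either has
$\|\alpha_i\|^2>1/\varepsilon$, or satisfies $E_i$ with $\pi_i<\varepsilon$. The
expected number of rows with one of these two properties is at most
$3N\varepsilon$. Here we apply the lemma to $H^*$, with coordinate vectors.

Therefore (\ref{averaged}) holds with $\beta=C\varepsilon\log(1/\varepsilon)$,
$n=1024N/\varepsilon$ and $\eta=0$, which is the assertion.
\end{proof}

About $\log N$ steps in $t$ are needed, so Lemma \ref{single} alone would leave
a factor $\log N$ in the final bound. We remove it by spending the entries held
in reserve on those $t$ which are far from both $1$ and $N$. Put
\[
q_0=(L/\tau)^{10},\qquad q(t)=\min(t,N/t),\qquad m(t)=Nq(t)^{1/2}/t .
\]

\begin{lemma}\label{middle}
Let $q=q(t)\ge q_0$ and $m=m(t)$, and let $0\le s_1\le s_*-m$. Then
\[
\Phi_t(s_1+m)\ge\Phi_{7t/8}(s_1)-CNL^2q^{-1/5}.
\]
\end{lemma}

\begin{proof}
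Put $\Theta=\lceil\sqrt m\,\rceil$. The assumptions give $m\ge1$, $t\ge L$,
$\tau e^{t/8}\ge2$ and
\[
m+t\Theta\le CNq^{-1/4}.
\]
Choose $\theta$ uniformly from $\{0,\dots,\Theta-1\}$ and $j_1,j_2,\dots$ uniformly
from $\{1,\dots,N\}$, independently of each other and of the process $A_s$.
Let $X=\sum_{l\le\theta}e_{j_l}e_{j_l}^*$. Each of these pins multiplies $\det W$ by
at most $1+e^t$, so $0\le\phi_t^X-\phi_t\le2t\Theta$.

Fix $z\in4B$. The process jumps at total rate one. A jump selects a uniform pair
$(i,j)$ and replaces $y_i$ by $y_i+\sigma e_j$. Here $\av{|\sigma|^2}\le C$. Given
the matrix, the pins and the pair, $|\sigma|\ge\tau$ with probability at least
$1/2$. Write
\[
W_i=W-y_iy_i^*,\qquad g_i(X)=\log(1+y_i^*W_i^{-1}y_i).
\]
The jump changes $\phi_t^X$ by
\begin{equation}\label{jump}
\log\bigl(1+(y_i+\sigma e_j)^*W_i^{-1}(y_i+\sigma e_j)\bigr)-g_i(X).
\end{equation}

We first bound the possible loss. The formula
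$y^*T^{-1}y=\max_x(2\operatorname{Re}x^*y-x^*Tx)$, valid for $T>0$, shows that
\[
y_i^*(W_i+e_je_j^*)^{-1}y_i\le(y_i+\sigma e_j)^*W_i^{-1}(y_i+\sigma e_j)+|\sigma|^2 .
\]
Hence (\ref{jump}) is never less than the non-positive quantity
\[
-\bigl(g_i(X)-g_i(X+e_je_j^*)\bigr)-\log(1+|\sigma|^2).
\]
Since $e_je_j^*$ is distributed as one more pin, the average of the difference
telescopes in $\theta$. It is at most $\av{g_i(0)}/\Theta\le Ct/\Theta$, by
(\ref{crude}) and $t\ge L$.

Next we find a gain. Let $P(z)$ be the proportion of pairs $(i,j)$ such that row
$i$ is active (without pins) and the vector $e_j$ is active (with pins). For
such a pair, $g_i(X)\le g_i(0)\le t/4$ by (\ref{rowactive}), and
$e_j^*W_i^{-1}e_j\ge e^{3t/4}$. If also $|\sigma|\ge\tau$, the triangle inequality
shows that (\ref{jump}) is at least
$2\log(\tau e^{3t/8}-e^{t/8})-t/4\ge t/4$. Altogether
\[
\frac d{ds}\av{\phi_t^X}\ge\frac t8\av P-C-\frac{Ct}\Theta .
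\]
We integrate and remove the pins from $\phi_t^X$. For
$s_1\le s'\le s''\le s_1+m$ this gives
\begin{equation}\label{growth}
\av{\phi_t}\big|_{s''}-\av{\phi_t}\big|_{s'}\ge
\frac t8\int_{s'}^{s''}\av P\,ds-CNq^{-1/4}.
\end{equation}
The estimate of the loss applies equally to $\phi_{7t/8}$, so (\ref{growth})
holds for $\phi_{7t/8}$ with the integral omitted.

Average (\ref{growth}) over $4B$, for the whole time interval. By (\ref{crude})
the left-hand side is at most $CNL$. Hence there is a time $s\in[s_1,s_1+m]$ at
which
\[
\av{[P]_{4B}}\le CNL/(mt)=CLq^{-1/2}.
\]
Take $r=\ell q^{-1/8}$. For $w\in2B$, let $b'$ be the number of persistent rows at
time $s$, and $b''$ the number of persistent vectors $e_j$ (with pins). A
persistent row and a persistent vector are active together on at least half of
the circle, so $\M_{2r}P\ge b'b''/(2N^2)$. Since $[\M_{2r}P]_{2B}\le4[P]_{4B}$, the
Cauchy--Schwarz inequality gives
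\[
\av{[\min(b',b'')]_{2B}}\le CNL^{1/2}q^{-1/4}.
\]
We apply Lemma \ref{det} with coordinate vectors, on the side where the count is
smaller. Then (\ref{averaged}), with $n=N$ and $\eta=2t\Theta$, yields
\[
\Phi_{7t/8}(s)-\Phi_t(s)\le CNL^{1/2}q^{-1/4}(L+\log q)\le CNL^2q^{-1/5}.
\]
By (\ref{growth}), both $\Phi_{7t/8}(s)-\Phi_{7t/8}(s_1)$ and
$\Phi_t(s_1+m)-\Phi_t(s)$ are at least $-CNq^{-1/4}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We have to establish (\ref{goal}). Put $t_k=400\,(8/7)^k\log(1/\Lambda)$, and let
$k_*$ be the first $k\ge1$ with $t_k\ge Nq_0$. Call $k\in\{1,\dots,k_*\}$
intermediate if $q(t_k)\ge q_0$. There may be no such indices. At most
$C\log q_0$ indices are not intermediate. Let $s_*$ be the sum of $m(t_k)$ over
the intermediate $k$. Since $m(t)\le Nt^{-1/2}$,
\[
s_*\le CNq_0^{-1/2}\le CN\tau^5\le N/16 ,
\]
as was required.

By (\ref{jump}) with $X=0$, a jump increases $\phi_{t_0}$ by at most
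$\log(2+2|\sigma|^2e^{t_0})$. Together with (\ref{quenched}) this gives
\[
\Phi_{t_0}(0)\ge\Phi_{t_0}(s_*)-Cs_*t_0\ge N[U]_B-CN\Lambda\log^2(1/\Lambda).
\]
Starting from $(t_0,s=0)$, we pass from $t_{k-1}$ to $t_k$ for $k=1,\dots,k_*$.

At an intermediate index we use Lemma \ref{middle} and advance $s$ by $m(t_k)$.
The errors are dominated by two geometric series, and their sum is at most
$CNL^2q_0^{-1/5}=CN\tau^2$.

At any other index we keep $s$ fixed and use Lemma \ref{single} with
$\varepsilon=\max(\tau^2,e^{-t_k/400})$. The steps with
$\varepsilon=e^{-t_k/400}=\Lambda^{(8/7)^k}$ cost at most
$CN\Lambda\log^2(K/\Lambda)$ in total. Since $\tau^2\le8\Lambda$, those with
$\varepsilon=\tau^2$ cost at most
\[
CN\tau^2\log^2(K/\tau^2)\log q_0\le CN\tau^2\log^3(K/\tau^2)
\le CN\Lambda\log^3(K/\Lambda).
\]

We arrive at $s=s_*$ and $t=t_{k_*}\ge Nq_0$, and it remains to pass to
$t=\infty$. Put $E=\phi_0-\phi_\infty$. Expanding the product over the singular
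values of $Y$ shows that $\phi_t-\phi_\infty\le\log(1+e^{-t}(e^E-1))$. This is at
most $e^{-t/2}$ if $E\le t/2$, and at most $E\le2E^2/t$ otherwise. By
(\ref{crude}),
\[
\Phi_t(s_*)-\Phi_\infty(s_*)\le CN^2L^2/t\le CN\tau^2 .
\]
Adding the errors proves (\ref{goal}).
\end{proof}

We finish with some examples. The first is $H_0=0$. Then $U=|z|^2-1$ in the unit
disk, $U=\log|z|^2$ outside it, and $\rho$ is the circular law. Already in this
case $\Lambda$ is the true size of the error.

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\vartheta=N\av{|a|^2(1-e^{-|a|^2/4})}$, so that $\Lambda/5\le\vartheta\le1$. Put
also $Z=\av{e^{-|a|^2/4}}$. Jensen's inequality and $e^{-x}\le1-xe^{-x}$ give
\[
e^{-1/(4N)}\le Z\le1-\frac{1-\vartheta}{4N}.
\]
Let $\av{\cdot}'$ be the average in which the law of each entry is weighted by
$Z^{-1}e^{-|a|^2/4}$. Apply Jensen's inequality to the logarithm of
$|\det(A-z)|^2e^{-\|A\|^2/4}$. Since $\av{\|A\|^2}=N$, we get
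\[
\av{u(z)}\le\vartheta/4+N^{-1}\log\av{|\det(A-z)|^2}' .
\]
Under $\av\cdot'$ the entries are independent and identically distributed, with
$N\av{|a|^2}'\le e^{-\vartheta+1/(4N)}$. The mean of $A-z$ is a normal matrix with
$N-1$ eigenvalues equal to $-z$ and one equal to $N\av a'-z$.

Formula (\ref{poly}), rescaled to a general variance, is increasing in the
variance. Hence, for $1/4\le|z|\le1/2$, the proof of the upper bound in
(\ref{second}) gives
\begin{align*}
N^{-1}\log\av{|\det(A-z)|^2}'
&\le\max_{s\ge0}\bigl[\log(|z|^2+s)-se^{\vartheta}\bigr]+CN^{-1}\log2N\\
&\le-\vartheta-1+|z|^2e^\vartheta+CN^{-1}\log2N .
\end{align*}
As $e^\vartheta\le1+2\vartheta$, we conclude that
$\av u\le U-\vartheta/4+CN^{-1}\log2N$ in this annulus.

Let $p_1$ and $p_2$ be smooth radial probability densities supported in
$1/4<|z|<1/2$ and $1<|z|<2$ respectively. Let $f$ be the convolution of
$\log|z|^2$ with $p_2-p_1$. It is smooth and vanishes for $|z|\ge2$, and
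\[
\frac1N\sum_jf(\lambda_j)-\int f\rho\,d^2z=\int(u-U)(p_2-p_1)\,d^2z .
\]
By Jensen's formula the mean of $u$ over $|z|=r$ is at least $\log r^2$. So the
contribution of $p_2$ is non-negative. The average contribution of $p_1$ is at
least $\Lambda/20-CN^{-1}\log2N$.
\end{proof}

Next let $a=x/\sqrt N$, where $x$ has a fixed law with zero mean and unit
variance. Then $\Lambda\le N^{1-p/2}\av{|x|^p}$ for $2\le p\le4$. Suppose that the
fourth moment is finite, that $K$ is at most a power of $N$ and that
$\ell^2\sup|\Delta f|\le1$. Then (\ref{rho}) predicts the sum $\sum_jf(\lambda_j)$
with a mean absolute error $O(\log^3N)$. Where $\rho$ is bounded below, the
formula is thus accurate on all scales $\ell\gg N^{-1/2}\log^{3/2}N$, which is
within a logarithmic factor of the spacing between eigenvalues.

Finally, let $A$ be sparse: $a=x/\sqrt d$ with probability $d/N$ and $a=0$
otherwise, where $2\le d\le N$ and $x$ is as above with a finite fourth moment.
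Then
\[
\frac1{4d}\le\Lambda=\av{\min(|x|^2,|x|^4/d)}\le\frac{\av{|x|^4}}d .
\]
Suppose that $N^{-1}\|H_0\|^2$ is bounded, as it is for the Jordan block
considered in \cite{Kh}. For a fixed smooth test function of compact support,
the error of (\ref{rho}) is then $O(d^{-1}\log^3d)$, uniformly in $N$. By
Theorem \ref{lower}, no bound of smaller order than $d^{-1}$ is possible for
$d\le cN/\log2N$.

\end{document}
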